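# STABILITY OF INVERSE SPANNING TREE PROBLEMS: LOWER BOUNDS AND MATCHING RULES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The inverse spanning tree problem asks for a cost vector $d$, as near as possible to an estimated cost vector $c$, under which a given spanning tree is minimum. An error in $c$ changes the optimal deviation by no more than the size of the error. In this paper, we determine how far this guarantee can be extended from the optimal value to the vector $d$ itself. Deviations, errors and changes in $d$ are measured in the same norm, and our bounds refer to the worst graph.

For the $L_1$ norm with unit weights, on graphs with $n\ge3$ nodes and possibly parallel arcs, the best Lipschitz constant of a rule that returns optimal solutions is exactly $n-1/2$. If the deviation may exceed the optimum by a factor $\rho\in(1,2]$, the best constant valid for all graphs is exactly $1/2+\rho^2/(8(\rho-1))$, with or without arc weights. We next consider the $L_p$ norm for fixed $1<p<\infty$ and a factor $1+\varepsilon$, $0<\varepsilon\le1$. We show that the best constant valid for all graphs has order $\varepsilon^{-|1/p-1/2|}$. Each lower bound is certified by two cost vectors on a series-parallel graph.

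## 1. INTRODUCTION

In inverse optimization, a feasible solution is observed, and an estimate $c$ of the costs must be corrected so that this solution becomes optimal. In this paper, the solution is a spanning tree $T^*$ of an undirected graph $G$ with $n$ nodes and $m$ arcs. Let $K$ denote the set of cost vectors under which $T^*$ is a minimum spanning tree. Given positive arc weights $w_e$, let
$$\|x\|_p=\Big(\sum_e w_e|x_e|^p\Big)^{1/p},\qquad \|x\|_\infty=\max_e|x_e|,\qquad \mathrm{opt}(c)=\min_{d\in K}\|d-c\|_p .$$

Sokkalingam, Ahuja and Orlin [1996] solved the $L_1$ problem through an assignment problem, its weighted version through a transportation problem, and the $L_\infty$ problem by a formula. Faster algorithms are due to Ahuja and Orlin [2000] and Hochbaum [2003], and Chen et al. [2022] have since solved minimum cost flow problems with polynomially bounded data in almost linear time.

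We take up a different part of the 1996 paper. Its authors recommend the inverse viewpoint for data with measurement errors, noting that a unit error in one cost moves the optimal value by at most one unit. But a user who wants corrected costs needs $d$, and their observation says nothing about how far $d$ moves.

For fixed $G$, $T^*$ and $w$, we call a map $D:\mathbb R^m\to K$ a *rule*. It has *ratio* $\rho$ and *sensitivity* $L$ if
$$\|D(c)-c\|_p\le\rho\,\mathrm{opt}(c)\quad\text{and}\quad\|D(c)-D(c')\|_p\le L\|c-c'\|_p\quad\text{for all }c,c'.$$
Let $S_p(\rho)$ be the infimum of the numbers $L$ such that every $(G,T^*,w)$ has a rule with ratio $\rho$ and sensitivity $L$. A rule with finite ratio fixes each point of $K$, so $S_p(\rho)\ge1$.

Some values of $S_p$ follow from the theory of isotonic regression (see Robertson, Wright and Dykstra [1988]). The least squares projection onto $K$ has sensitivity 1 in every $L_p$ norm, and therefore ratio 2. Thus $S_p(2)=1$ and $S_2(1)=1$. The midpoint formula of Ubhaya [1974] gives $S_\infty(1)=1$. For the other norms and $\rho<2$, we know of no earlier bound that is independent of the size of the graph.

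The closest earlier work is that of Al'brecht [1994] on nearly best approximation from finite-dimensional subspaces. He found Lipschitz constants of order $1/\varepsilon$ in $L_1$ and $\varepsilon^{-|1/p-1/2|}$ in $L_p$, with factors that depend on the dimension. Kumabe and Yoshida [2023] studied Lipschitz algorithms for graph problems, and obtained the order $1/\varepsilon$ for the ordinary minimum spanning tree problem. We borrow their idea of choosing a parameter at random. We also use the lattice argument of Topkis [1978], and the observation of Crandall and Tartar [1980] that the $L_1$ behavior of a monotone map is governed by the sum of its coordinates.

We first show that
$$S_1(\rho)=\frac12+\frac{\rho^2}{8(\rho-1)}\qquad\text{for }1<\rho\le2. \tag{1}$$
For example, ten percent of extra deviation buys a sensitivity below 2.02 on every graph. In contrast, for exact solutions with unit weights the worst-case value is $n-1/2$, if $n\ge3$ and parallel arcs are allowed. The rule attaining (1) averages solutions of the weighted problem, much as a trimmed mean averages quantiles.

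Next we show that $S_p(1+\varepsilon)$ has order $\varepsilon^{-|1/p-1/2|}$ for $1<p<\infty$ and $0<\varepsilon\le1$, with constants that depend only on $p$. The exponent is the one found by Al'brecht. The main work lies in avoiding any dependence on the dimension, which we do by perturbing the objective independently at every scale. We make no claim about the time needed to evaluate this second rule.

Section 2 gives the lower bounds for the $L_1$ norm, and Section 3 gives rules that attain them. Section 4 treats the $L_p$ norms. Section 5 discusses the minimax problem.

## 2. LOWER BOUNDS FOR THE RECTILINEAR PROBLEM

For a nontree arc $j$, let $P_j$ be the set of tree arcs on the path joining its endpoints. The path optimality conditions state that
$$K=\{d:\ d_i\le d_j\text{ for every nontree arc }j\text{ and every }i\in P_j\}. \tag{2}$$
We call $d\in K$ a *$\rho$-solution* for $c$ if $\|d-c\|_p\le\rho\,\mathrm{opt}(c)$.

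All our examples have unit weights and use the graph $H(a,b)$. Its tree is a path of $a$ arcs, and $b$ nontree arcs join the two ends of this path. Here (2) says that no tree arc costs more than any nontree arc.

The graph can be made simple by subdividing each nontree arc with a new tree arc that is cheaper than all other arcs. This leaves the optimal value unchanged, and a $\rho$-solution restricts to a $\rho$-solution on the old arcs. Hence our lower bounds on $S_p$ also hold for simple series-parallel graphs.

In the rest of this section, $p=1$.

**Lemma 1.** *Let $0\le a<b$ be integers, and let $v=(b-a)/(b+a)$. Consider a graph $H(\cdot,\cdot)$ and a $\rho$-solution $d$ for $c$.*

*(a) Suppose there are $b$ nontree arcs, all of cost 0, while $a$ tree arcs cost 1 and the others cost 0. Then $\sum_e d_e\le(\rho-1)a/v$.*

*(b) Suppose there are $b$ tree arcs, all of cost 1, while $a$ nontree arcs cost 0 and the others cost 1. Then $\sum_e(1-d_e)\le(\rho-1)a/v$.*

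**Proof.** In (a), let $I$ be the set of tree arcs of cost 1, and $J$ the set of nontree arcs. We bound $|d_e-c_e|$ from below by $1-d_e$ on $I$, by $d_e$ on $J$, and by $vd_e$ elsewhere. This gives
$$\|d-c\|_1-a-v\sum_e d_e\ \ge\ (1-v)\sum_{j\in J}d_j-(1+v)\sum_{i\in I}d_i=\frac2{a+b}\sum_{i\in I}\sum_{j\in J}(d_j-d_i)\ \ge\ 0 .$$
The zero vector is feasible, so $\|d-c\|_1\le\rho a$, and (a) follows. For (b), replace $c,d$ by $1-c,1-d$ and exchange the roles of tree and nontree arcs. ♦

On $H(b,b)$, let $c$ and $c'$ be the cost vectors of parts (a) and (b). Then $\|c-c'\|_1=2(b-a)$. For any $\rho$-solutions $d$ and $d'$, we have $\|d'-d\|_1\ge\sum_e(d'_e-d_e)$, and so
$$\frac{\|d'-d\|_1}{\|c'-c\|_1}\ \ge\ \frac{2b-2(\rho-1)a/v}{2(b-a)}=\frac12+\frac{\rho}{2v}-\frac{\rho-1}{2v^2}.$$
Here $v$ can be any rational number in $(0,1]$. As $v$ tends to $2(\rho-1)/\rho$, the last expression tends to the right side of (1).

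For $\rho=1$ we use $H(n-1,n)$, with all tree costs equal to 1. In $c$, every nontree arc costs 0. In $c'$, two of them cost 1 instead. Lemma 1 gives $\sum d_e\le0$ and $\sum d'_e\ge2n-1$, whereas $\|c-c'\|_1=2$. These two examples prove our first theorem.

**Theorem 1.** *For $1<\rho\le2$, we have $S_1(\rho)\ge1/2+\rho^2/(8(\rho-1))$, even with unit weights. On the $n$-node graph $H(n-1,n)$, every rule with ratio 1 has sensitivity at least $n-1/2$.*

The examples separate every $\rho$-solution for $c$ from every $\rho$-solution for $c'$. So a method that remembers its earlier answers does no better. Nor does a randomized method with expected ratio $\rho$, since its expected output is a $\rho$-solution.

## 3. A STABLE RULE FROM THE WEIGHTED PROBLEM

The set $K$ is convex, is invariant under adding a constant to all coordinates, and is closed under coordinatewise minimum $\wedge$ and maximum $\vee$. Let $f(d)=\sum_e f_e(d_e)$, where each $f_e$ is convex and tends to infinity in both directions. Since
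$$f(d\wedge d')+f(d\vee d')=f(d)+f(d'),$$
the minimizers of $f$ over $K$ form a compact lattice. In particular, there is a least minimizer.

**Property 1.** *Let $f$ and $g$ be two such sums, with least minimizers $d$ and $d'$. If every $f_e-g_e$ is nondecreasing, then $d\le d'$.*

**Proof.** We have $f(d\wedge d')-f(d)=f(d')-f(d\vee d')\le g(d')-g(d\vee d')\le0$. Thus $d\wedge d'$ minimizes $f$, and so it equals $d$. ♦

In this section $p=1$, and the weights are arbitrary. For $-1<\theta<1$, consider the tilted problem
$$V(\theta,c)=\min_{d\in K}\ \Big[\|d-c\|_1-\theta\sum_e w_e(d_e-c_e)\Big], \tag{3}$$
and let $d(\theta,c)$ be its least minimizer. By Property 1, $d(\theta,c)$ is nondecreasing in $\theta$ and in $c$.

Lowering a tree arc or raising a nontree arc preserves feasibility. Writing $x^+=\max\{x,0\}$, we therefore have
$$V(\theta,c)=\min_{d\in K}\ \Big[(1+\theta)\sum_{i\in T^*}w_i(c_i-d_i)^++(1-\theta)\sum_{j\notin T^*}w_j(d_j-c_j)^+\Big]. \tag{4}$$
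Thus (3) is an instance of the weighted problem of Sokkalingam, Ahuja and Orlin [1996].

As a function of $\theta$, the value $V$ is nonnegative, concave and piecewise linear. Away from its breakpoints,
$$\frac{\partial V}{\partial\theta}=-\sum_e w_e\big(d_e(\theta,c)-c_e\big),\qquad \|d(\theta,c)-c\|_1=V-\theta\,\frac{\partial V}{\partial\theta}. \tag{5}$$
For $-1<s<0<t<1$, we define the rule
$$D_{s,t}(c)=\frac1{t-s}\int_s^t d(\theta,c)\,d\theta .$$
The next lemma turns the stability of the optimal value into stability of the solution.

**Lemma 2.** *The rule $D_{s,t}$ has sensitivity $\max\{1+t,\,1-s\}/(t-s)$.*

**Proof.** By the triangle inequality, it suffices to let $c'$ arise from $c$ by increasing one cost $c_e$ by $\delta>0$. Put $\Delta(\theta)=V(\theta,c')-V(\theta,c)$. Since $D_{s,t}(c')\ge D_{s,t}(c)$, the distance between these vectors is the difference of their weighted sums. Integrating the first identity in (5) gives
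$$\|D_{s,t}(c')-D_{s,t}(c)\|_1=w_e\delta+\frac{\Delta(s)-\Delta(t)}{t-s}.$$
If $e$ is a tree arc, (4) shows that $0\le\Delta(\theta)\le(1+\theta)w_e\delta$. The distance is then at most $w_e\delta(1+t)/(t-s)$. If $e$ is a nontree arc, then $-(1-\theta)w_e\delta\le\Delta(\theta)\le0$, and the distance is at most $w_e\delta(1-s)/(t-s)$. ♦

**Lemma 3.** *The rule $D_{-t,t}$ has ratio $(2-2\sqrt{1-t})/t$.*

**Proof.** If $c\in K$, the rule returns $c$. Otherwise put
$$U(\theta)=\frac{V(\theta,c)+V(-\theta,c)}{2\,\mathrm{opt}(c)} .$$
This function is even, concave and nonnegative on $(-1,1)$, and $U(0)=1$. Convexity of the norm, the second identity in (5) and integration by parts give
$$\frac{\|D_{-t,t}(c)-c\|_1}{\mathrm{opt}(c)}\le\frac2t\int_0^tU(\theta)\,d\theta-U(t). \tag{6}$$
Concavity and nonnegativity imply $U(t)\ge U(\theta)(1-t)/(1-\theta)$ for $0\le\theta\le t$. Put $y=(1-t)/U(t)$. Then $1-t\le y\le1$, and $U(\theta)\le\min\{1,(1-\theta)/y\}$ on $[0,t]$. The right side of (6) is therefore at most
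$$\frac2t\Big(1-y+\frac{y^2-(1-t)^2}{2y}\Big)-\frac{1-t}y=\frac1t\Big(2-y-\frac{1-t}y\Big)\le\frac{2-2\sqrt{1-t}}t .\qquad ♦$$

**Lemma 4.** *Suppose the weights are 1 and $n\ge3$. For $s=-1/(2n-3)$ and $t=1/(2n-1)$, the rule $D_{s,t}$ has ratio 1.*

**Proof.** The dual of (4) is a transportation problem. It maximizes $\sum(c_i-c_j)x_{ij}$ over flows $x_{ij}\ge0$ on the pairs $i\in P_j$. At most $1+\theta$ units may leave each $i$, and at most $1-\theta$ units may enter each $j$.

Represent the slack variables by arcs incident to one extra node. Each basic variable is then, up to sign, the net supply of a set of the original nodes of this problem. That supply is $a(1+\theta)-b(1-\theta)$ for integers $0\le a\le n-1$ and $0\le b\le m$. It can change sign only at $\theta=(b-a)/(b+a)$, and no such number lies in $(s,0)$ or $(0,t)$.

Hence one basis stays optimal throughout each of these intervals, and $V$ is linear on $[s,0]$ and on $[0,t]$. By (5), $\|d(\theta,c)-c\|_1=V(0,c)=\mathrm{opt}(c)$ for almost all $\theta\in[s,t]$. The average of these solutions is also optimal. ♦

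The same argument shows that, with unit weights, $V$ has $O(nm)$ possible breakpoints. The vector $d(\theta,c)$ is constant between them, so for rational data $D_{s,t}(c)$ can be computed in polynomial time. For any weights, we may instead draw $\theta$ uniformly from $[s,t]$ and solve the single problem (3). The bounds of Lemmas 2 and 3 then hold in expectation, provided the same $\theta$ is used for $c$ and $c'$.

For $1<\rho<2$, choose $t=4(\rho-1)/\rho^2$ and $s=-t$. Then $\sqrt{1-t}=(2-\rho)/\rho$, so Lemma 3 gives ratio $\rho$. Lemma 2 gives sensitivity $1/2+1/(2t)$, which is the right side of (1). The case $\rho=2$ follows because $S_1$ is nonincreasing. For the interval of Lemma 4, Lemma 2 gives $(1-s)/(t-s)=n-1/2$. Both bounds of Theorem 1 are thus attained.

**Theorem 2.** *For $1<\rho\le2$, we have $S_1(\rho)=1/2+\rho^2/(8(\rho-1))$. With unit weights, every graph on $n\ge3$ nodes has a rule with ratio 1 and sensitivity $n-1/2$, and this is best possible when parallel arcs are allowed.*

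## 4. INVERSE SPANNING TREE PROBLEM UNDER THE $L_p$ NORM

The case $p=2$ is settled by the least squares projection. We therefore fix $1<p<\infty$ with $p\ne2$, and put $q=p/(p-1)$. The letters $C$ and $\kappa$ denote positive constants that depend only on $p$ and may change from line to line.

**Property 2.** *Let $d^*$ be optimal for $c$, and let $d\in K$. Put $\alpha^*=d^*-c$ and $\alpha=d-c$. Then*
$$\|\alpha\|_p^p-\|\alpha^*\|_p^p\ \ge\ \kappa\sum_e w_e\big(|\alpha_e|+|\alpha_e^*|\big)^{p-2}(\alpha_e-\alpha_e^*)^2, \tag{7}$$
*where terms with $\alpha_e=\alpha^*_e$ are zero.*

**Proof.** Expand the objective around $\alpha^*$. The linear term is nonnegative by optimality. The Taylor remainder of $|x|^p$ around $y$ is
$$p(p-1)(x-y)^2\int_0^1(1-s)\,|y+s(x-y)|^{p-2}\,ds .$$
The integral is at least $\kappa(|x|+|y|)^{p-2}$. This is immediate for $p<2$, and follows from homogeneity and compactness for $p>2$. ♦

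### The Lower Bound

**Lemma 5.** *For $0<\varepsilon\le1$, we have $S_p(1+\varepsilon)\ge\kappa\,\varepsilon^{-|1/p-1/2|}$, even with unit weights.*

**Proof.** On a graph $H(\cdot,\cdot)$, the optimal solution has $d_i=\min\{c_i,x\}$ on tree arcs and $d_j=\max\{c_j,x\}$ on nontree arcs. The level $x$ satisfies
$$\sum_i\big((c_i-x)^+\big)^{p-1}=\sum_j\big((x-c_j)^+\big)^{p-1}.$$
Let $0<\delta\le1/2$ and $M=\lceil\delta^{-|p-2|}\rceil$. We construct $c$ with level 0 and $c'$ with level $-\delta$, and we mark $M$ tree arcs.

*Case $p<2$.* Take $M$ marked tree arcs of cost 1 and $M$ nontree arcs of cost $-1$. One more nontree arc costs 0 in $c$ and $-z$ in $c'$, where
$$(z-\delta)^{p-1}=M\big[(1+\delta)^{p-1}-(1-\delta)^{p-1}\big]\le C\delta^{p-1}.$$
For both vectors, $\mathrm{opt}^p\le CM$. A marked arc that is at least $\delta/4$ from its optimal value contributes at least $\kappa\delta^2$ to the sum in (7).

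*Case $p>2$.* Take $M$ marked tree arcs of cost 0 and one tree arc of cost 1. A single nontree arc costs $-1$ in $c$ and $-1-z$ in $c'$, where
$$(1+z-\delta)^{p-1}=(1+\delta)^{p-1}+M\delta^{p-1}\le1+C\delta .$$
For both vectors, $\mathrm{opt}^p\le C$. A marked arc that is at least $\delta/4$ from its optimal value contributes at least $\kappa\delta^p\ge\kappa\delta^2/M$.

In both cases $\|c-c'\|_p=z\le C\delta$, and the marked arcs have optimal value 0 for $c$ and $-\delta$ for $c'$. For a $(1+\varepsilon)$-solution, the left side of (7) is at most $C\varepsilon\,\mathrm{opt}^p$. So at most $C_0\varepsilon M/\delta^2$ marked arcs are $\delta/4$ or more from their optimal values, where $C_0$ depends only on $p$.

Set $\delta=2\sqrt{C_0\varepsilon}$, which makes this number $M/4$. Any $(1+\varepsilon)$-solutions for $c$ and $c'$ then differ by at least $\delta/2$ on at least $M/2$ arcs. The sensitivity is thus at least $\kappa M^{1/p}\ge\kappa\varepsilon^{-|p-2|/(2p)}$. If this choice of $\delta$ exceeds $1/2$, then $\varepsilon\ge\kappa$, and the bound $S_p\ge1$ suffices. ♦

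### The Rule

We return to arbitrary graphs and weights. The slope of $|r|^p$ depends on the size of $r$, so we replace the single tilt $\theta$ by one tilt for each binary scale.

Let $\chi(u)=\cos^2(\pi u/2)$ for $|u|\le1$, and $\chi(u)=0$ otherwise. This function is continuously differentiable, its integer translates sum to 1, and $\chi\ge1/2$ on $[-1/2,1/2]$. For $\tau=(\tau_k)\in[-1,1]^{\mathbb Z}$ and a small $t>0$, define $\psi_\tau(0)=0$ and
$$\psi_\tau(r)=|r|^{p-1}\Big(\operatorname{sgn}r-t\sum_k\tau_k\,\chi(\log_2|r|-k)\Big),\qquad \phi_\tau(r)=\int_0^r\psi_\tau(u)\,du .$$
We assume $t\le t_0$, where $t_0\le1/2$ is a sufficiently small constant depending only on $p$. Differentiation then shows that
$$\tfrac12(p-1)|r|^{p-2}\le\psi_\tau'(r)\le2(p-1)|r|^{p-2}\qquad\text{for }r\ne0. \tag{8}$$

Thus $\sum_e w_e\phi_\tau(d_e-c_e)$ is strictly convex and has a unique minimizer $d(\tau,c)$ over $K$. Its coordinates lie between the least and greatest cost, and by uniqueness it is continuous in $(\tau,c)$.

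Let the $\tau_k$ be independent, each with density proportional to $(1-x^2)^\nu$ on $[-1,1]$, where $\nu=\max\{p,q\}$. Our rule is
$$D(c)=\mathbf E\,d(\tau,c).$$

**Lemma 6.** *The rule $D$ has ratio $1+Ct^2$.*

**Proof.** Fix $\tau$, and use the notation of Property 2 with $d=d(\tau,c)$. Let $\Delta$ denote the left side of (7). We can write $p\phi_\tau(r)=|r|^p+t\,\eta(r)$, where $\eta(0)=0$ and $|\eta'(r)|\le p|r|^{p-1}$.

The tilted objective is no greater at $d$ than at $d^*$. This gives $\|\alpha\|_p^p\le3\,\mathrm{opt}(c)^p$, and also
$$\Delta\le tp\sum_e w_e\big(|\alpha_e|+|\alpha^*_e|\big)^{p-1}|\alpha_e-\alpha_e^*|\le Ct\sqrt{\Delta\cdot\mathrm{opt}(c)^p}.$$
The last step uses the Cauchy–Schwarz inequality and (7). Hence $\Delta\le Ct^2\,\mathrm{opt}(c)^p$ for every $\tau$, and convexity of the norm completes the proof. ♦

**Lemma 7.** *The vector $d(\tau,c)$ is 1-Lipschitz in $c$ for the $L_\infty$ norm. Each coordinate is nondecreasing in $\tau_k$, with Lipschitz constant at most $C_1t2^k\le2^{k-3}$, where $C_1$ depends only on $p$.*

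**Proof.** By Property 1, $d$ is nondecreasing in $c$. It also commutes with adding a constant to all costs. This proves the first statement.

Let $\sigma$ arise from $\tau$ by increasing $\tau_k$ by $h\le2$. Then $\psi_\sigma\le\psi_\tau$, so $d(\sigma,c)\ge d(\tau,c)$. The difference $\psi_\tau(r)-\psi_\sigma(r)$ is at most $Cth2^{k(p-1)}$, and it vanishes unless $2^{k-1}\le|r|\le2^{k+1}$. For such $r$ and $0\le\delta\le2^{k-2}$, (8) gives
$$\psi_\sigma(r+\delta)-\psi_\sigma(r)\ge\kappa\delta2^{k(p-2)} .$$
Take $\delta=C_1th2^k$ with $C_1$ large, and require $t_0\le1/(8C_1)$. Then $\psi_\sigma(r+\delta)\ge\psi_\tau(r)$ for all $r$. The minimizer for the shifted penalty $\phi_\sigma(\cdot+\delta)$ is $d(\sigma,c)-\delta$, and Property 1 shows that it is at most $d(\tau,c)$. ♦

### The Sensitivity of the Rule

Write $d=d(\tau,c)$ and $r_e=d_e-c_e$. The *block* of arc $e$ is $B(e)=\{g:d_g=d_e\}$. A block can be moved slightly in either direction without leaving $K$. Its common value is therefore the unique root $x_B$ of
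$$\sum_{g\in B}w_g\,\psi_\tau(x-c_g)=0 .$$
We call a block *proper* if it has at least two arcs. For a singleton, $x_B=c_e$.

**Property 3.** *For almost every $(\tau,c)$, each arc $e$ in a proper block $B$ has $r_e\ne0$ and satisfies*
$$\frac{\partial d_e}{\partial c_g}=\omega_g:=\frac{w_g\psi_\tau'(r_g)}{\sum_{f\in B}w_f\psi_\tau'(r_f)}\qquad\text{for }g\in B, \tag{9a}$$
$$\frac{\partial d_e}{\partial\tau_k}=\frac{t\sum_{g\in B}w_g|r_g|^{p-1}\chi(\log_2|r_g|-k)}{\sum_{f\in B}w_f\psi_\tau'(r_f)} . \tag{9b}$$
*Moreover, $\partial d_e/\partial c_e=1$ for a singleton block, and $\partial d_e/\partial c_g=0$ whenever $g\notin B(e)$.*

**Proof.** Fix a set $B$ of at least two arcs. If $x_B=c_g$ for some $g\in B$, then $c_g=x_{B\setminus\{g\}}$. This determines $c_g$ from the other variables, so it happens on a null set. Elsewhere, implicit differentiation gives (9a) and (9b) for $x_B$.

The functions $d_e$ and $x_B$ agree on the set where $B(e)=B$. Two functions of one variable that agree on a set have equal derivatives at each nonisolated point of that set where both are differentiable. By Lemma 7, $d_e$ is differentiable almost everywhere in each variable. Fubini's theorem finishes the proof, and the same argument covers singletons. ♦

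If $r_g\ne0$, let $k(g)$ be the integer nearest to $\log_2|r_g|$, with ties rounded up, and put $\beta_g=1-\tau_{k(g)}^2$. We write $\mathbf E[X;A]$ for the expectation of $X$ restricted to the event $A$.

**Lemma 8.** *For every $c$ and every arc $g$, we have $\mathbf E[\beta_g^{-\nu};\,r_g\ne0]\le C$.*

**Proof.** Let $A_k$ be the event that $2^{k-1}\le|r_g|\le2^{k+1}$ after $\tau_k$ is reset to 0. It is independent of $\tau_k$. By Lemma 7, $k(g)=k$ implies $A_k$, and $A_k$ implies that the actual residual satisfies $2^{k-2}\le|r_g|\le2^{k+2}$. Hence $\sum_k\Pr[A_k]\le5$, and the expectation is at most
$$\sum_k\Pr[A_k]\;\mathbf E\big[(1-\tau_k^2)^{-\nu}\big]\le C.\qquad ♦$$

The next lemma is the main estimate. It limits how often an arc has a much smaller residual than the arcs that control its block.

**Lemma 9.** *Let $\gamma=2-\min\{p,q\}$, so that $0<\gamma<1$. For almost every $c$ and every arc $e$,*
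$$\mathbf E\Big[\sum_{g\in B(e)}\omega_g\beta_g\,|r_g/r_e|^\gamma\ ;\ B(e)\text{ proper}\Big]\le Ct^{-\gamma}.$$

**Proof.** Let $\Omega_k$ be the sum of $\omega_g$ over the arcs $g\in B(e)$ with $k(g)=k$. If $B(e)$ is not proper, put $\Omega_k=0$ and read all terms containing it as zero. Let $y_k=r_e/(t2^k)$. By (8), (9b) and Lemma 7, almost surely
$$\kappa\,\Omega_k\le\partial y_k/\partial\tau_k\le C. \tag{10}$$

If $k(g)=k$, then $|r_g/r_e|^\gamma\le2t^{-\gamma}|y_k|^{-\gamma}$. It therefore suffices to prove
$$\sum_k\mathbf E\big[(1-\tau_k^2)\,\Omega_k\,|y_k|^{-\gamma}\big]\le C. \tag{11}$$
The terms with $|y_k|\ge1$ contribute at most 1, because $\sum_k\Omega_k\le1$.

For the other terms, let $\Gamma$ be the odd function that equals $y^{1-\gamma}$ on $[0,1]$, equals $2-y$ on $[1,2]$, and vanishes beyond 2. It is absolutely continuous. Since $y_k$ is monotone and Lipschitz in $\tau_k$, the composition $\Gamma(y_k)$ is absolutely continuous in $\tau_k$. By (10), almost surely
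$$\frac{\partial\,\Gamma(y_k)}{\partial\tau_k}\ \ge\ \kappa\,\Omega_k|y_k|^{-\gamma}\,\mathbf 1[0<|y_k|<1]-C\,\mathbf 1[1\le|y_k|\le2].$$
Integration by parts against the density of $\tau_k$ gives
$$\mathbf E\Big[(1-\tau_k^2)\frac{\partial\,\Gamma(y_k)}{\partial\tau_k}\Big]=2(\nu+1)\,\mathbf E\big[\tau_k\Gamma(y_k)\big].$$
Combining these two relations, we obtain
$$\mathbf E\big[(1-\tau_k^2)\,\Omega_k|y_k|^{-\gamma};\ 0<|y_k|<1\big]\le C\,\mathbf E\big[\,|\Gamma(y_k)|+\mathbf 1[1\le|y_k|\le2]\,\big].$$

We now sum over $k$. For each fixed $\tau$, the numbers $y_k$ form a geometric progression with ratio $1/2$. At most two of them have $1\le|y_k|\le2$, and $\sum_k|\Gamma(y_k)|\le2+1/(1-2^{\gamma-1})$. This proves (11). ♦

**Lemma 10.** *The rule $D$ has sensitivity $Ct^{-|2/p-1|}$.*

**Proof.** By Lemma 7, $D$ is Lipschitz, so it suffices to bound the operator norm of its Jacobian at almost every $c$. By dominated convergence, this Jacobian is the expectation of the nonnegative matrix described in Property 3.

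Take vectors $u,v\ge0$ with $\|u\|_q=\|v\|_p=1$. We must bound $\mathbf E\sum_{f,g}w_fu_f(\partial d_f/\partial c_g)v_g$. Singleton blocks contribute at most $\sum_e w_eu_ev_e\le1$. Proper blocks contribute
$$Q=\mathbf E\sum w_f\,\omega_g\,u_fv_g ,$$
where, here and below, the sum runs over ordered pairs $(f,g)$ in a common proper block. By (8) and (9a),
$$w_f\,\omega_g\le4\,w_g\,\omega_f\,|r_g/r_f|^{p-2}. \tag{12}$$

Suppose $p<2$, so that $\gamma=2-p$. Hölder's inequality gives
$$Q\le\Big(\mathbf E\sum w_f\omega_g\,u_f^q\,\beta_f^{-q/p}\Big)^{1/q}\Big(\mathbf E\sum w_f\omega_g\,v_g^p\,\beta_f\Big)^{1/p}.$$
The $\omega_g$ sum to 1 on each block, and $q/p\le\nu$. So the first factor is at most $C$ by Lemma 8. In the second factor we apply (12) and then Lemma 9 with $e=g$. This bounds it by $Ct^{-\gamma/p}=Ct^{-(2/p-1)}$.

Suppose $p>2$, so that $\gamma=(p-2)/(p-1)$. Hölder's inequality now gives
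$$Q\le\Big(\mathbf E\sum w_f\omega_g\,u_f^q\,\beta_g|r_g/r_f|^\gamma\Big)^{1/q}\Big(\mathbf E\sum w_f\omega_g\,v_g^p\,\beta_g^{-(p-1)}|r_f/r_g|^{p-2}\Big)^{1/p}.$$
By Lemma 9 with $e=f$, the first factor is at most $Ct^{-\gamma/q}=Ct^{-(1-2/p)}$. In the second factor we apply (12), sum over $f$, and use Lemma 8. This bounds it by $C$. ♦

We take $t=\kappa\sqrt\varepsilon$ with $\kappa$ sufficiently small. Lemmas 5, 6 and 10 then yield the result of this section.

**Theorem 3.** *For each $1<p<\infty$ there are positive constants $\kappa_p$ and $C_p$ such that*
$$\kappa_p\,\varepsilon^{-|1/p-1/2|}\ \le\ S_p(1+\varepsilon)\ \le\ C_p\,\varepsilon^{-|1/p-1/2|}\qquad\text{for }0<\varepsilon\le1 .$$
*The lower bound holds with unit weights, and the upper bound holds for all graphs and all positive weights.*

The upper bound uses only the fact that $K$ is defined by inequalities $d_i\le d_j$. It therefore holds for isotonic regression on every finite partial order.

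## 5. MINIMAX INVERSE SPANNING TREE PROBLEM

We finally take $p=\infty$. Let $\delta$ be the largest value of $(c_i-c_j)^+$ over the pairs $i\in P_j$. Sokkalingam, Ahuja and Orlin [1996] show that $\mathrm{opt}(c)=\delta/2$. For a tree arc $i$ and a nontree arc $j$, the midpoint formula of Ubhaya [1974] reads
$$D_i(c)=\tfrac12\Big(c_i+\min\big\{c_i,\min_{j:\,i\in P_j}c_j\big\}\Big),\qquad D_j(c)=\tfrac12\Big(c_j+\max\big\{c_j,\max_{i\in P_j}c_i\big\}\Big).$$
For $i\in P_j$, we have $D_i(c)\le(c_i+c_j)/2\le D_j(c)$. No cost moves by more than $\delta/2$, and every coordinate is 1-Lipschitz in the $L_\infty$ norm. This verifies the known value $S_\infty(1)=1$.

The exponent in Theorem 3 tends to $1/2$ at both ends of the range of $p$, whereas the true exponent is 1 at $p=1$ and 0 at $p=\infty$. The two norms of the 1996 paper are thus the two exceptions.

The stability of the minimax problem is lost if we count the total change in $d$. On $H(1,m-1)$, let $c=0$, and let $c'$ give the tree arc cost 1 and the other arcs cost 0. The only $\rho$-solution for $c$ is 0. Since $\mathrm{opt}(c')=1/2$, a $\rho$-solution for $c'$ gives the tree arc, and hence every arc, a cost of at least $1-\rho/2$. This proves our last statement.

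**Theorem 4.** *Let $1\le\rho<2$. On $H(1,m-1)$ with unit weights, every rule with ratio $\rho$ for the minimax objective has Lipschitz constant at least $(1-\rho/2)m$ in the $L_1$ norm.*
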